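\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{indentfirst}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\con}{{\circ}}
\newcommand{\sn}{{\sim}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Sf}{\mathbf{S4}}
\newcommand{\Hb}{\mathbf{H}}

\begin{document}

\title{Controlled consistency and local tabularity in normal LFIs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this article, the axioms on iterated consistency of Coniglio and Ongaratto are studied in \emph{normal} LFIs: extensions of mbCciw with replacement, the De Morgan law for conjunction, and the consistency of tautologies. These are notational variants of the normal extensions of the modal logic KT. First, we show that the axiom $\con^{n+2}\alpha$ then says that no walk between possible worlds has $n+2$ steps. Next, we classify all normal LFIs axiomatized by Boolean combinations of $\alpha,\con\alpha,\con\con\alpha,\ldots$ Such a logic is locally tabular unless it is contained in S4 or in one further logic, H. Each of these two has infinitely many non-equivalent formulas in one variable and an undecidable finitely axiomatizable extension. For finitely many axioms, the criterion can be checked in polynomial time. The proof does not assume transitivity, and rests on a structure theorem for directed graphs. Finally, we apply the criterion to circular judgments of consistency: for $m\geq 2$, the normal LFI given by $\con^{m+e}\alpha\leftrightarrow\con^m\alpha$ is locally tabular if and only if the period $e$ is odd.
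\end{abstract}

\section{Introduction}

A Logic of Formal Inconsistency (LFI) has a paraconsistent negation $\neg$ and an operator $\con$ that marks the formulas for which contradiction is explosive \cite{CC}. Since $\con\alpha$ is itself a formula, its consistency can be questioned in turn. In the logic mbCciw this questioning may go on forever. Coniglio and Ongaratto \cite{CO} stop it at a chosen level with the axiom (cc$^n$) $\con^{n+2}\alpha$, and obtain in this way their Logics of Controlled Consistency L$_n^k$.

Stopping is only one way of controlling the sequence $\alpha,\con\alpha,\con^2\alpha,\ldots$ The passage of Sextus Empiricus quoted in \cite{CO} mentions circularity along with hypothesis and infinite regress, and circularity has an evident axiom, $\con^{m+e}\alpha\leftrightarrow\con^m\alpha$. In general, we call any Boolean combination of members of the sequence a \emph{control axiom}. Our question is the following: \emph{which control axioms bring the whole language under control?} That is, which of them make the logic \emph{locally tabular}, so that finitely many variables yield only finitely many non-equivalent formulas?

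The question needs some connection between $\con$ and the binary connectives. In L$_n^k$ there is none, and even $\con(p\land q)$ and $\con(q\land p)$ are not equivalent. We therefore add the replacement rules of Carnielli, Coniglio and Fuenmayor \cite{CCF}, and the De Morgan law $\neg(\alpha\land\beta)\leftrightarrow(\neg\alpha\lor\neg\beta)$, which is axiom A1 of the logic LFI3 of \cite{CO}. We also require tautologies to be consistent, which under replacement follows from any (cc$^n$). Call the resulting logic $\N$. It is the modal logic KT with $\neg$ read as ``not necessarily'', a reading studied by Marcos \cite{Mar1}, and $\con$ is then his operator of essence \cite{Mar2}.

Over $\N$ the question has a complete answer. Consider the logics
\[
\begin{array}{lll}
\Sf &:=& \N\ \oplus\ (\alpha\land\con\alpha)\to\con^2\alpha,\\[1mm]
\Hb &:=& \N\ \oplus\ (\alpha\land\con\alpha)\to\con^3\alpha\ \oplus\ \con^3\alpha\to\con\alpha .
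\end{array}
\]
The first is the usual S4. We prove that an extension of $\N$ by control axioms is locally tabular if and only if it is contained neither in $\Sf$ nor in $\Hb$ (Theorem~\ref{main}). If it is contained in neither, all its normal extensions have the finite model property. Otherwise, it has an undecidable finitely axiomatizable extension. Every axiom (cc$^n$) falls on the first side. For circular axioms with $m\geq2$, the side is decided by the parity of the period.

Let us compare this with earlier work. For LFIs with replacement, Coniglio and Mallea \cite{CM} prove the finite model property for the basic system RmbC and for a number of its principal extensions. Our base is stronger than theirs, and the positive results hold for all normal extensions at once. In modal logic, Segerberg \cite{Seg} and Maksimova \cite{Mak} showed that a transitive logic is locally tabular exactly when it has finite height. Shapirovsky and Shehtman \cite{SS} extended this to logics containing $\Diamond^{k+1}p\to\Diamond p\lor p$ for some $k\geq1$, a formula which in the reflexive case amounts to transitivity. They also reduced the general problem to finite height together with a condition on clusters. Further sufficient conditions are given in \cite{Sha1,Sha2}. Without transitivity, finite height is not sufficient \cite{Byrd,Makinson}, and neither is finiteness of the one-variable fragment (see \cite[Theorem~3.4]{Sha1}). Our main technical result, Theorem~\ref{sufficient}, gives a sufficient condition for all normal extensions of KT, consisting of two formulas in one variable. Its core is the fact that one of these formulas forces every cluster with a long path to be either complete or a blown-up odd cycle.

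We start with the semantics of $\N$ and with the axioms (cc$^n$). Then we examine $\Sf$ and $\Hb$. Finally, we prove the sufficient condition and derive the classification.

\section*{A First Description of Normal LFIs}

Formulas are built from variables with $\land,\lor,\to,\neg,\con$. The logic mbCciw extends positive classical logic by
\[
\text{(TND) } \alpha\lor\neg\alpha,\qquad
\text{(bc1) } \con\alpha\to(\alpha\to(\neg\alpha\to\beta)),\qquad
\text{(ciw) } \con\alpha\lor(\alpha\land\neg\alpha).
\]
In it, $\sn\alpha:=\neg\alpha\land\con\alpha$ is a classical negation. We write $\top$ for a tautology and $\bot$ for $\sn\top$.

\begin{definition}
A \emph{normal LFI} is a set of formulas that contains the axioms of mbCciw and
\[
\text{(A1) } \neg(\alpha\land\beta)\leftrightarrow(\neg\alpha\lor\neg\beta),\qquad\qquad \text{(ct) } \con(\alpha\to\alpha),
\]
and is closed under modus ponens, substitution, and \emph{replacement}: from $\alpha\leftrightarrow\beta$ infer $\neg\alpha\leftrightarrow\neg\beta$ and $\con\alpha\leftrightarrow\con\beta$. The least normal LFI is $\N$, and $L\oplus\Phi$ is the least normal LFI containing $L$ and $\Phi$.
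\end{definition}

As in \cite{CCF}, $\Gamma\vdash_L\alpha$ means that $\gamma\to\alpha$ belongs to $L$ for some finite conjunction $\gamma$ of members of $\Gamma$. For convenience, classical logic and the trivial logic count as normal LFIs.

Put $\Box\alpha:=\sn\neg\alpha$ and $\Diamond\alpha:=\sn\Box\sn\alpha$. Then mbCciw proves
\[
\Box\alpha\to\alpha,\qquad \neg\alpha\leftrightarrow\sn\Box\alpha,\qquad \con\alpha\leftrightarrow(\alpha\to\Box\alpha),\qquad \Box\alpha\leftrightarrow(\alpha\land\con\alpha).
\]
Axiom (A1) says that $\Box$ preserves conjunctions, and (ct) says $\Box\top$. Conversely, the second and third formulas above define in KT connectives that satisfy all our axioms. Thus normal LFIs are the normal extensions of KT in another notation, and we may use the basic theory of these logics \cite{CZ}.

A \emph{frame} is a nonempty set $W$ of worlds with a reflexive relation $R$. We say that $x$ \emph{sees} $y$ if $xRy$, and that $x$ \emph{reaches} $y$ if $xR^*y$, where $R^*$ is the transitive closure of $R$. A \emph{cluster} is a class of mutually reachable worlds. A \emph{walk} with $m$ steps is a sequence $x_0\ldots x_m$ with $x_iRx_{i+1}$ and $x_i\neq x_{i+1}$ for all $i<m$. A \emph{path} is a walk without repeated worlds. On sets of worlds, $\con$ acts as follows:
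\begin{equation}\label{rule}
x\notin\con A\quad\text{iff}\quad x\in A \text{ and $x$ sees a world outside } A.
\end{equation}

Every non-trivial normal LFI $L$ has a canonical model, in which the formulas true at all worlds are exactly the theorems of $L$. A set of its worlds is \emph{definable} if it is the truth set of a formula. In this model $xR^my$ iff $\{\alpha:\Box^m\alpha\in x\}\subseteq y$. Taking finite unions and intersections, we obtain:
\begin{itemize}
\item[(Sep)] Let $Y$ be a finite set of worlds, and let $Z$ be a finite union of singletons and sets $R^m[x]=\{y:xR^my\}$. If $Y\cap Z=\emptyset$, then some definable set contains $Y$ and is disjoint from $Z$.
\end{itemize}

\begin{definition}
A \emph{control formula} is a formula built from $p,\con p,\con^2p,\ldots$ with $\land,\lor,\to,\sn$. A \emph{control logic} is a logic $\N\oplus\Phi$, where $\Phi$ is a finite or infinite set of control formulas.
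\end{definition}

Nothing would be gained by allowing also the formulas $\neg\con^tp$, since these are equivalent to $\sn(\con^tp\land\con^{t+1}p)$.

\begin{definition}
The \emph{trace} of a set $A$ at a world $x$ is the binary sequence $s_0s_1s_2\ldots$ such that $s_t=1$ iff $x\in\con^tA$. For a binary word $w=w_0\ldots w_m$, let $\chi_w(p)$ be the conjunction of the formulas $\con^tp$ with $w_t=1$ and the formulas $\sn\con^tp$ with $w_t=0$. A normal LFI $L$ \emph{forbids} $w$ if $\vdash_L\sn\chi_w(p)$.
\end{definition}

By (\ref{rule}), no trace contains $00$. If $L$ forbids $w$, then, substituting $\con^ip$ for $p$, it forbids every word that has $w$ as a factor (a block of consecutive digits). In that case $w$ occurs in no trace of a definable set of the canonical model.

A sequence $s$ \emph{satisfies} a control formula $\varphi$ if $\varphi$ is classically true when each $\con^tp$ receives the value $s_t$. So $\varphi$ is true at a world iff the trace of the truth set of $p$ at that world satisfies $\varphi$. If $s$ does not satisfy $\varphi$, then by classical logic every normal LFI containing $\varphi$ forbids some prefix of $s$.

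The next two lemmas compute traces from partial information about a frame. A walk \emph{alternates in} $A$ if exactly one of any two consecutive worlds of the walk belongs to $A$.

\begin{lemma}\label{alternation}
If a walk $x_0\ldots x_m$ alternates in $A$, then the first $m+1$ digits of the trace of $A$ at $x_0$ alternate.
\end{lemma}

\begin{proof}
For $i<m$, (\ref{rule}) gives $x_i\in\con A$ iff $x_i\notin A$. Hence the walk $x_0\ldots x_{m-1}$ alternates in $\con A$, and $x_0$ has changed sides. The result follows by induction on $m$.
\end{proof}

\begin{lemma}\label{bands}
Let $D_0,\ldots,D_{2j}$ be pairwise disjoint sets of worlds. Suppose that each world of $D_i$ sees only worlds of $D_0\cup\ldots\cup D_i$ and, if $i\geq1$, sees some world of $D_{i-1}$. Let $A$ be the union of the $D_i$ with $i$ odd. Then the trace of $A$ at any world of $D_{2j}$ is $(01)^{j+1}1^\omega$.
\end{lemma}

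\begin{proof}
We show by induction on $t$ that, for $x\in D_i$, we have $x\notin\con^tA$ iff $t\leq i$ and $i-t$ is even. This holds for $t=0$. Assume it for $t$, and let $x\in D_i$.

If $i<t$, then $x$ sees only worlds of $\con^tA$, so $x\in\con^{t+1}A$. If $i\geq t$ and $i-t$ is even, then $x\notin\con^tA$, so $x\in\con^{t+1}A$. If $i>t$ and $i-t$ is odd, then $x\in\con^tA$ while $D_{i-1}$ is disjoint from $\con^tA$, so $x\notin\con^{t+1}A$.
\end{proof}

Two families of words will be central. For $j\geq1$, let
\[
\lambda_j:=011(01)^j,\qquad\qquad \sigma_j:=(01)^j1^j .
\]
In $\lambda_j$ a long oscillation starts late, and in $\sigma_j$ a long oscillation stops.

\medskip
\noindent\textbf{Example.} Think of worlds as witnesses, each of whom sees the witnesses he or she listens to. By (\ref{rule}), a statement is inconsistent for those who accept it but listen to someone who does not. Suppose that Ana and Clara both talk with Bruno, but not with each other, and that only Clara accepts $p$. We get the following table.
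\[
\begin{array}{l|ccccccc}
 & p&\con p&\con^2p&\con^3p&\con^4p&\con^5p&\con^6p\\ \hline
\text{Clara}&1&0&1&0&1&0&1\\
\text{Bruno}&0&1&0&1&0&1&0\\
\text{Ana}&0&1&1&0&1&0&1
\end{array}
\]
Clara and Bruno disagree at every level. Ana notices nothing at first, but from $\con^2p$ on she disagrees with Bruno forever. Her trace is $011(01)^\omega$, which begins with every $\lambda_j$.

\section*{$\N_n$: controlled consistency with replacement}

\begin{definition}
For $n\geq0$, let $\N_n:=\N\oplus\text{(cc$^n$) }\con^{n+2}\alpha$.
\end{definition}

Here (ct) is redundant: $\con^{n+2}\alpha$ and $\con\con^{n+2}\alpha$ are both instances of (cc$^n$), so replacement gives $\con\top$. Thus $\N_n$ is just L$_n^0$ with replacement and (A1). The index $n$ turns out to measure how far testimony can be passed on.

\begin{theorem}[Soundness and Completeness]\label{height}
The theorems of $\N_n$ are exactly the formulas valid in all frames that have no walk with $n+2$ steps. Each $\N_n$ is paraconsistent, and $\N_{n+1}\subsetneq\N_n$.
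\end{theorem}

\begin{proof}
By (\ref{rule}) and induction on $t$, if $x\notin\con^tA$ then some walk with $t$ steps starts at $x$. This gives soundness. For completeness, we show that the canonical frame has no walk with $n+2$ steps.

Suppose first that it has a closed walk with at least one step. By (Sep), some definable set $A$ splits this walk, that is, contains some but not all of its worlds. The walk then has a step from a world $x\in A$ to a world $y\notin A$. So $x\notin\con A$ and $y\in\con A$, and $\con A$ splits the walk as well. By induction, so does $\con^{n+2}A$, contrary to (cc$^n$).

Hence every walk is a path. Given a path $x_0\ldots x_{n+2}$, use (Sep) to find a definable set $A$ with $x_i\in A$ iff $n+i$ is odd. By Lemma~\ref{alternation}, $x_0\notin\con^{n+2}A$, again contrary to (cc$^n$).

A linear order with $n+3$ worlds validates (cc$^{n+1}$) and, by the same argument, refutes (cc$^n$). The linear order with two worlds validates every $\N_n$, and $p\land\neg p$ is satisfiable in it.
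\end{proof}

\noindent\textbf{Remark.} The second dimension of L$_n^k$ is not available in normal LFIs. Indeed, (A1) and $\neg\neg\alpha\leftrightarrow\alpha$ give, by replacement, $\neg(\alpha\lor\beta)\leftrightarrow(\neg\alpha\land\neg\beta)$. Taking $\beta=\neg\alpha$, we find that $\alpha\land\neg\alpha$ is equivalent to $\neg\top$, hence to $\bot$. Collapses of this kind are well known (see \cite{CCF,CM}).

\medskip
We will see that every $\N_n$ is locally tabular. Both directions of (A1) are needed for this, even when $n=0$.

\begin{theorem}
The logic obtained from L$_0^0=\text{mbCciw}+\con\con\alpha$ by adding replacement and just one of the two implications in (A1) is not locally tabular.
\end{theorem}

\begin{proof}
Let $W=\mathbb{N}\cup\{z\}$, and let $\delta$ be an operation on subsets of $W$ such that $\delta(B)\cap B=\emptyset$ and $\delta(\delta(B))=\emptyset$ for all $B$. For $A=W\setminus B$, put $\neg A=B\cup\delta(B)$ and $\con A=W\setminus\delta(B)$. In the resulting algebra of sets, the axioms of L$_0^0$ always take the value $W$, and the rules preserve this property.

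First let $\delta(B)=\{i+1:i\in B\cap\mathbb{N}\}\setminus B$ if $z\in B$, and $\delta(B)=\emptyset$ otherwise. The map $B\mapsto B\cup\delta(B)$ is monotone, so $(\neg\alpha\lor\neg\beta)\to\neg(\alpha\land\beta)$ is valid.

Next let $\delta(\{i\})=\{i+1,z\}$ for $i\in\mathbb{N}$, and $\delta(B)=\emptyset$ for all other $B$. Then $\delta(B\cup B')\subseteq\delta(B)\cup\delta(B')$, so the converse implication is valid.

In both algebras, $\{0\}$ and $\{z\}$ generate all the singletons.
\end{proof}

\section*{$\Sf$ and $\Hb$: two logics that escape control}

Recall the control logics $\Sf$ and $\Hb$ from the Introduction. The axiom $(\alpha\land\con\alpha)\to\con^2\alpha$ is equivalent in $\N$ to $\Box\alpha\to\Box(\alpha\to\Box\alpha)$, hence to $\Box\alpha\to\Box\Box\alpha$. This justifies the first name. The second refers to a \emph{hub}: a world that sees every world and is seen by every world, as Bruno is in the example.

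\begin{lemma}\label{hub}
Every frame with a hub validates $\Hb$.
\end{lemma}

\begin{proof}
Let $h$ be a hub. Suppose that $x\in A\cap\con A$. Then $x$ sees only worlds of $A$, so $h\in A$. If $A=W$, then $x\in\con^3A$. Otherwise $h\notin\con A$, so $x\notin\con^2A$, and again $x\in\con^3A$.

Now suppose that $x\notin\con A$. Then $x\in A$, and $x$ sees some $y\notin A$. If $h\notin A$, the walk $x\,h\,x\,h$ alternates in $A$. If $h\in A$, the walk $x\,y\,h\,y$ does. By Lemma~\ref{alternation}, $x\notin\con^3A$.
\end{proof}

\begin{lemma}\label{test}
Let $\varphi$ be a control formula built from $p,\ldots,\con^mp$.
\begin{enumerate}
\item $\vdash_{\Sf}\varphi$ iff $\varphi$ is satisfied by all words of length $m+1$ that contain neither $00$ nor $110$. There are at most $2m+2$ such words, and each is a factor of some $\sigma_j$.
\item $\vdash_{\Hb}\varphi$ iff $\varphi$ is satisfied by the six sequences
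\[
1^\omega,\qquad 01^\omega,\qquad 011(01)^\omega,\qquad 11(01)^\omega,\qquad 1(01)^\omega,\qquad (01)^\omega .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The axiom of $\Sf$ forbids $110$, so the canonical model gives the direction from right to left. A word without $00$ and $110$ alternates until its first $11$, if it has one, and from there on consists of ones. This proves the second sentence.

Apply Lemma~\ref{bands} to the frame $(\{0,\ldots,2j\},\geq)$ with $D_i=\{i\}$. It shows that $\sigma_j$ occurs in the trace of a set $A$ in a transitive frame. Every factor of $\sigma_j$ therefore begins a trace of some $\con^iA$, which gives the other direction.

(2) Let $s$ be a trace of a definable set in the canonical model of $\Hb$. By the axioms, for all $t\geq 0$,
\[
s_t=s_{t+1}=1\ \Rightarrow\ s_{t+3}=1,\qquad\qquad s_{t+1}=0\ \Rightarrow\ s_{t+3}=0 .
\]
If $s_i=1$ for all $i\geq1$, then $s$ is $1^\omega$ or $01^\omega$. Otherwise, let $i\geq1$ be least with $s_i=0$. By the second implication and the absence of $00$, the sequence is $(01)^\omega$ from position $i$ on. If $i\geq3$, then $s_{i-2}=1$, so the first implication gives $s_{i-3}=0$, and hence $i=3$. Thus $s$ is one of the last four sequences listed.

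Conversely, all six sequences occur in the frame of the example, which has a hub. The first two are traces of $W$ and $\emptyset$, and the others are Ana's trace and its tails.
\end{proof}

Frames of diameter two are a known source of failures of local tabularity \cite{Byrd,Makinson}. In the next proof we also use an idea of Hemaspaandra \cite{Hem}, that of forcing a grid by counting two-step successors.

\begin{theorem}\label{wild}
Each of $\Sf$ and $\Hb$ has infinitely many non-equivalent formulas in one variable, and is contained in an undecidable finitely axiomatizable normal LFI.
\end{theorem}

\begin{proof}
For $\Sf$ both facts are known. The first goes back to McKinsey and Tarski, and the second is due to Shehtman (see \cite[Chapters 12 and 16]{CZ}).

For $\Hb$, take the frame on $\mathbb{N}\cup\{h\}$ in which $h$ is a hub and, apart from this and reflexivity, $i+1$ sees only $i$. Let $A=\{0,h\}$. Then $\Box A=\{0\}$, $A\setminus\Box A=\{h\}$, and $\Diamond\{i\}\setminus\{i,h\}=\{i+1\}$. So $A$ generates infinitely many sets, and Lemma~\ref{hub} gives the first claim.

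For the second claim, let $L$ be the extension of $\Hb$ by $\Box^2p\to\Box^3p$ and
\[
\text{(grid)}\qquad (r\land\Diamond^2\Box\sn r)\ \to\ \sn\bigwedge_{i=0}^{6}\Diamond\Big(r\land\Diamond\big(r\land p_i\land\bigwedge_{l<i}\sn p_l\big)\Big).
\]
Let $\mathcal{G}$ be the frame on $\mathbb{N}^2\cup\{o,h\}$ in which $h$ is a hub and, apart from this and reflexivity, $(a,b)$ sees only $(a+1,b)$ and $(a,b+1)$, and $o$ sees nothing. If the antecedent of (grid) is true at a world, then $r$ is false at $h$. At most six worlds can then be reached from that world in at most two steps through worlds satisfying $r$. Hence $\mathcal{G}$ validates (grid), and so it validates $L$.

By Berger's theorem \cite{Ber}, it is undecidable whether a finite set $T$ of Wang tiles can tile $\mathbb{N}^2$. Given $T$, take a variable $P_{c,\tau}$ for each color $c\in\mathbb{Z}_3^2$ and each $\tau\in T$. Let $\psi$ be the conjunction of $\Diamond^2\Box\sn r$, a formula saying that exactly one $P_{c,\tau}$ holds, and the formulas
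\[
P_{c,\tau}\ \to\ \Diamond\Big(r\land\bigvee_{\tau'}P_{c+(1,0),\tau'}\Big)\land\Diamond\Big(r\land\bigvee_{\tau''}P_{c+(0,1),\tau''}\Big),
\]
where $\tau'$ ranges over the tiles that fit to the right of $\tau$, and $\tau''$ over those that fit above it. Put $\theta_T:=r\land\Box^2(r\to\psi)$. We claim that $T$ tiles $\mathbb{N}^2$ iff $\nvdash_L\sn\theta_T$.

Given a tiling, let $r$ be true exactly on $\mathbb{N}^2$, and color each point by its residue modulo~3. This satisfies $\theta_T$ in $\mathcal{G}$, with $o$ as the witness for $\Box\sn r$.

Conversely, let $\theta_T$ be true at a world $x_0$ of the canonical model of $L$, and let $X$ be the set of worlds reachable from $x_0$ that satisfy $r$. Since $R^*=R^2$, every $x\in X$ satisfies $\psi$. Thus $x$ has a color $c$ and a tile, and we can choose witnesses $f(x),g(x)\in X$ for the two diamonds above. Let $S(x)$ be the set of $z\in X$ such that $xRyRz$ for some $y\in X$. By (grid) and (Sep), $S(x)$ has at most six elements. It contains worlds of the six different colors
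\[
c,\quad c+(1,0),\quad c+(0,1),\quad c+(2,0),\quad c+(1,1),\quad c+(0,2),
\]
so it contains exactly one of each. Therefore $f(g(x))=g(f(x))$. Placing at $(a,b)$ the tile of $f^ag^b(x_0)$, we obtain a tiling.
\end{proof}

\section*{Forbidding Late Starts and Late Stops}

The following theorem applies to all normal LFIs, and not only to control logics.

\begin{theorem}\label{sufficient}
If a normal LFI forbids $\lambda_j$ and $\sigma_j$ for some $j\geq1$, then it is locally tabular.
\end{theorem}

Throughout this section, $L$ is a non-trivial normal LFI that forbids $\lambda_j$ and $\sigma_j$, and $(W,R)$ is its canonical frame. We first extract from $\lambda_j$ a substitute for transitivity. With it we bound the height of the frame and describe its clusters.

\begin{definition}
An \emph{$m$-track} is a walk $y_0z_0y_1z_1\ldots y_mz_m$ in which no $y_i$ is equal to any $z_l$. The worlds $y_0,\ldots,y_m$ are its \emph{marked} worlds.
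\end{definition}

In particular, every path with $2m+2$ worlds is an $m$-track.

\begin{lemma}\label{near}
If $xRzRy_0$ and $y_0z_0\ldots y_jz_j$ is a $j$-track, then $x$ sees one of its marked worlds.
\end{lemma}

\begin{proof}
Suppose not. By (Sep), there is a definable set $E$ that contains every $y_i$, contains no $z_i$, and is disjoint from $R[x]$. In particular $x,z\notin E$. The walk $z\,y_0z_0\ldots y_jz_j$ alternates in $E$. By Lemma~\ref{alternation}, $z\notin\con^tE$ for all even $t\leq2j+2$.

Since $R[x]$ is disjoint from $E$, we have $R[x]\subseteq\con E$. Hence $x\in\con E$ and $x\in\con^2E$. Now let $t$ be even, with $2\leq t\leq2j$ and $x\in\con^tE$. As $x$ sees $z$, we get $x\notin\con^{t+1}E$, and therefore $x\in\con^{t+2}E$. So the trace of $E$ at $x$ begins with $\lambda_j$, a contradiction.
\end{proof}

\begin{lemma}\label{P}
Let $d=2j+2$ and $J=jd$. Then $R^*=R^d$, and the following holds:
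\begin{itemize}
\item[(P$_J$)] a world that reaches the first world of a $J$-track sees one of its marked worlds.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that a shortest walk between two worlds begins with $x_0\ldots x_{2j+3}$. Then $x_2\ldots x_{2j+3}$ is a $j$-track. By Lemma~\ref{near}, $x_0$ sees one of its worlds, and the walk can be shortened. So $R^*=R^d$.

Let $y_0z_0\ldots y_Jz_J$ be a $J$-track. We show by induction on $m\leq d$ that if $xR^my_0$, then $x$ sees some $y_i$ with $i\leq mj$. For $m=0$ this is reflexivity. If $xRx'R^my_0$ with $m<d$, then $x'$ sees some $y_i$ with $i\leq mj$. Now apply Lemma~\ref{near} to the $j$-track $y_iz_i\ldots y_{i+j}z_{i+j}$.
\end{proof}

\begin{lemma}\label{finiteheight}
Let $K=2J+2$ and $M=(2j+1)K$. There are no worlds $x_1,\ldots,x_M$ such that, for all $i<M$, $x_{i+1}$ reaches $x_i$ and $x_i$ does not reach $x_{i+1}$.
\end{lemma}

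\begin{proof}
Suppose that there are. Call a set \emph{closed} if it contains every world seen by one of its members. For any set $A$, the set $\Box^dA$ consists of the worlds that reach only worlds of $A$, so it is closed.

For $i<M$, (Sep) gives a definable set $E_i$ that contains $x_{i+1}$ and is disjoint from $R^d[x_i]$. The set $Q_i=\Box^d(W\setminus E_i)$ is closed and definable, and contains $x_i$ but not $x_{i+1}$. Let $Q_M=W$. Following the usual formulas of bounded height, put
\[
U_0=\emptyset,\qquad U_i=Q_i\cup\Box^d\big((W\setminus Q_i)\cup U_{i-1}\big)\quad(1\leq i\leq M).
\]
These sets are closed and definable, and $U_M=W$. Since $U_{i-1}$ is closed, $U_{i-1}\subseteq U_i$. A world outside $U_i$ reaches a world of $Q_i\setminus U_{i-1}$, so
\[
(\ast)\qquad\text{for $i\geq1$, every world outside $U_i$ reaches a world of } U_i\setminus U_{i-1}.
\]
Moreover, $x_i\notin U_{i-1}$ for all $i$. This is clear for $i=1$. If it holds for some $i<M$, then $x_{i+1}$ lies outside $Q_i$ and reaches $x_i\in Q_i\setminus U_{i-1}$, so $x_{i+1}\notin U_i$.

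Let $D_l=U_{(l+1)K}\setminus U_{lK}$ for $0\leq l\leq2j$. Then $x_M\in D_{2j}$, and the worlds of $D_l$ see only worlds of $D_0\cup\ldots\cup D_l$. Let $x\in D_l$ with $l\geq1$. By repeated use of $(\ast)$, $x$ reaches the first world of a walk that begins in $U_{lK}\setminus U_{lK-1}$, ends in $U_{(l-1)K+1}\setminus U_{(l-1)K}$, and visits each of the $K$ differences $U_i\setminus U_{i-1}$ contained in $D_{l-1}$. Since the $U_i$ are closed, this walk stays in $D_{l-1}$, and any portion of it between two occurrences of the same world stays in a single difference. Deleting such portions, we get a path in $D_{l-1}$ with at least $K$ worlds. Its first $K$ worlds form a $J$-track, so by (P$_J$) the world $x$ sees a world of $D_{l-1}$.

By Lemma~\ref{bands}, some definable set has the trace $(01)^{j+1}1^\omega$ at $x_M$. This trace contains $\sigma_j$, a contradiction.
\end{proof}

We now turn to the clusters.

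\begin{definition}
Let $q\geq1$. A \emph{$q$-ring} is a set $V$ of worlds partitioned into classes $V_a$ ($a\in\mathbb{Z}_q$), each with at least three elements, such that for distinct $x\in V_a$ and $y\in V_b$ we have $xRy$ iff $b=a+1$.
\end{definition}

In a $1$-ring all worlds see each other. For $q>1$, a $q$-ring is a directed cycle whose vertices have been blown up into sets. The next lemma is purely about directed graphs.

\begin{lemma}[Structure Lemma]\label{structure}
For every $J\geq1$ there is a number $\ell$ with the following property. Let $C$ be a frame, finite or infinite, that consists of one cluster and satisfies (P$_J$). Then either every path in $C$ has at most $\ell$ worlds, or $C$ is a $q$-ring for some odd $q\leq J+1$.
\end{lemma}

\begin{proof}
Since $C$ is one cluster, every world sees a marked world of every $J$-track.

\medskip\noindent
\emph{Step 1: a sufficiently long path yields a $q$-ring inside $C$, with $q\leq J+1$.}
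Cut the path into disjoint segments with $2J+2$ worlds each. Every segment is a $J$-track. Let $y^a_0,\ldots,y^a_J$ be the marked worlds of segment number $a$. Color each pair $a<b$ by the following two relations on $S=\{0,\ldots,J\}$:
\[
F=\{(s,t):y^a_sRy^b_t\},\qquad G=\{(s,t):y^b_sRy^a_t\}.
\]
By Ramsey's theorem there is a number $\ell$, depending only on $J$, such that a path with more than $\ell$ worlds has $3J+3$ segments all of whose pairs receive the same color $(F,G)$. Renumber these segments $1,\ldots,3J+3$, keeping their order. For $a\neq b$, the relation $y^a_sRy^b_t$ is now equivalent to $(s,t)\in F$ if $a<b$, and to $(s,t)\in G$ if $a>b$.

Each $y^1_s$ sees a marked world of segment 2, so each $s\in S$ has an $F$-successor. Hence the directed graph $(S,F\cup G)$ has a cycle, possibly a loop. Let $s_0,\ldots,s_{q-1}$ be a shortest one, with subscripts read modulo $q$. Then $q\leq J+1$. The only arcs among these vertices are the pairs $(s_i,s_{i+1})$, since any other arc would close a shorter cycle.

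We claim that every $(s_i,s_{i+1})$ belongs to both $F$ and $G$. Any $2J+2$ distinct numbers can be arranged so as to follow a prescribed pattern of ascents and descents. Arrange $2,\ldots,2J+3$ as $a_0,\ldots,a_{2J+1}$ so that $a_k<a_{k+1}$ iff $(s_k,s_{k+1})\in F$. Then the worlds $y^{a_k}_{s_k}$, for $0\leq k\leq 2J+1$, form a path, which is a $J$-track. The world $y^1_{s_i}$ sees one of them. So $(s_i,s_k)\in F$ for some $k$, and necessarily $s_k=s_{i+1}$. The same argument, with the numbers $1,\ldots,2J+2$ and the world $y^{2J+3}_{s_i}$, gives $(s_i,s_{i+1})\in G$.

Now choose $q$ disjoint triples of segments, and let $V_i$ consist of the worlds $y^a_{s_i}$ with $a$ in the $i$-th triple. By the claim, this is a $q$-ring.

\medskip\noindent
\emph{Step 2: $q$ is odd.}
Call a nonempty set $Y\subseteq C$ a \emph{target} if for every $y\in Y$ there are $z\in C\setminus Y$ and $y'\in Y$ with $yRzRy'$. Iterating this condition produces a $J$-track whose marked worlds lie in $Y$. Hence every world sees a member of every target. For any $q$-ring $V$ in $C$, it follows that
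\[
(\ast\ast)\qquad\text{a target } Y\subseteq V \text{ with at most one world in each class meets every class.}
\]
Indeed, if $Y$ missed $V_c$, a world of $V_{c-1}\setminus Y$ would see no member of $Y$. If $q$ were even, one world from each even-numbered class would form a target, contrary to $(\ast\ast)$.

\medskip\noindent
\emph{Step 3: $C$ itself is a $q$-ring.}
By Zorn's lemma, take a $q$-ring $V\subseteq C$ that is maximal under classwise inclusion, and suppose that $V\neq C$. Since $C$ is one cluster, some $u\in V$ sees some $y\notin V$. We may assume that $u\in V_0$. Every set consisting of one world from each class is a target, so $y$ sees a member of it. Therefore $y$ sees all the worlds of some class.

If $q=1$, then $yRuRy$. So $\{y\}$ is a target, and every world sees $y$. Then $V\cup\{y\}$ is a $1$-ring, a contradiction. Let, then, $q\geq3$. We first prove:
\[
(\dagger)\qquad\text{if } w\in V_a,\ w'\in V_b,\ wRyRw',\text{ and either } a\neq b \text{ or } w=w',\text{ then } b=a+2 .
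\]
As $q$ is odd, there is $k$ with $0\leq k<q$ and $b+2k=a$ in $\mathbb{Z}_q$. Choose $w_i\in V_{b+2i}$ for $0\leq i\leq k$, with $w_0=w'$ and $w_k=w$. These worlds form a target: we pass from $w_i$ to $w_{i+1}$ through an unchosen world of $V_{b+2i+1}$, and from $w_k$ to $w_0$ through $y$. By $(\ast\ast)$, $k=q-1$, which proves $(\dagger)$.

We can now locate $y$.
\begin{itemize}
\item[(i)] \emph{The world $y$ sees all of $V_2$.} It sees all of some class $V_b$. Apply $(\dagger)$ with $w=u$ and $w'\in V_b$, taking $w'=u$ if $b=0$. This gives $b=2$.
\item[(ii)] \emph{In $V$, only worlds of $V_0$ see $y$.} If $w\in V_a$ sees $y$, apply $(\dagger)$ with $w'\in V_2$, taking $w'=w$ if $a=2$. This gives $a=0$.
\item[(iii)] \emph{Every $x\in V_0$ sees $y$.} Let $Y$ consist of $y$ and one world from each class other than $V_1$, where the world chosen from $V_0$ differs from $x$ and $u$. Then $Y$ is a target. From $y$ we pass through $V_2\setminus Y$ to the chosen world of $V_3$. From the chosen world of $V_{-1}$ we pass through $u$ to $y$. From the chosen world of any other class $V_a$ we pass through $V_{a+1}\setminus Y$ to that of $V_{a+2}$. Within $V$, the world $x$ sees only itself and the worlds of $V_1$, none of which is in $Y$. So $x$ sees $y$.
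\item[(iv)] \emph{In $V$, the world $y$ sees only worlds of $V_2$.} If $y$ sees $w'\in V_b$, apply $(\dagger)$ with $w=u$ if $b\neq0$, and with $w=w'$ if $b=0$, as (iii) allows. This gives $b=2$.
\end{itemize}
By (i)--(iv), adding $y$ to $V_1$ gives a larger $q$-ring, a contradiction.
\end{proof}

What remains is a count. Its reduction to clusters is that of Shapirovsky and Shehtman \cite{SS}, and for clusters without long paths we use the standard unravelling into a tree with back edges.

\begin{proof}[Proof of Theorem~\ref{sufficient}]
Fix finitely many variables, and consider bisimilarity in the canonical model with respect to them. The truth set of a formula in these variables is a union of bisimilarity classes, and formulas with the same truth set are equivalent in $L$. So it suffices to show that there are finitely many classes.

The \emph{depth} of a world is the largest number of clusters visited by a walk that starts at it. By Lemma~\ref{finiteheight}, depths are bounded. Assume that the worlds of depth less than $k$ fall into finitely many classes. For $x$ of depth $k$, let the \emph{label} of $x$ record which of the fixed variables are true at $x$, and the set of classes of the worlds that $x$ sees outside its own cluster. These worlds have smaller depth, so there are finitely many labels.

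We will give each world of depth $k$ a \emph{code} from a finite set, so that two worlds with the same code are linked by a label-preserving bisimulation between their clusters. The union of such a relation with bisimilarity is a bisimulation on the whole model. Worlds with the same code are thus bisimilar, which completes the induction. Every cluster satisfies (P$_J$), so Lemma~\ref{structure} leaves two cases, for which we use disjoint sets of codes.

Suppose that the cluster of $x$ is a $q$-ring with $q\leq J+1$. Number its classes so that $x\in V_0$. The code of $x$ consists of $q$, the label of $x$, and the set of labels occurring in $V_a$ for each $a$. Given two worlds with the same code, link the worlds of their rings that have the same class number and the same label. This is a bisimulation.

Otherwise, all paths in the cluster have at most $\ell$ worlds. For a path $\pi=x_0\ldots x_m$ in the cluster, define by downward recursion on $m$
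\[
c(\pi)=\big(\text{the label of } x_m,\ \{i\leq m:x_mRx_i\},\ \{c(\pi y):\pi y\text{ is a path in the cluster}\}\big).
\]
Since $m<\ell$, these values range over a finite set that does not depend on the cluster. The code of $x$ is the value of $c$ at the one-world path $x$.

Given two such clusters, link $x_m$ with $x'_m$ whenever $\pi=x_0\ldots x_m$ and $\pi'=x'_0\ldots x'_m$ are paths in them whose corresponding initial segments all have equal values of $c$. Suppose that $x_m$ sees a world $y$ of its cluster. If $y=x_i$ for some $i\leq m$, then $x'_m$ sees $x'_i$, which is linked with $x_i$. If not, then $\pi y$ is a path, and $c(\pi y)=c(\pi'y')$ for some path $\pi'y'$. Then $x'_m$ sees $y'$, which is linked with $y$. The converse condition is symmetric, so this is a bisimulation.
\end{proof}

\section*{Local Tabularity and Controlled Consistency}

We can now answer the question of the Introduction.

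\begin{theorem}[Classification Theorem]\label{main}
For a control logic $L=\N\oplus\Phi$, the following are equivalent:
\begin{enumerate}
\item $L$ is locally tabular;
\item $L$ has only finitely many non-equivalent formulas in one variable;
\item every normal LFI containing $L$ has the finite model property;
\item every finitely axiomatizable normal LFI containing $L$ is decidable;
\item $L\not\subseteq\Sf$ and $L\not\subseteq\Hb$;
\item $L$ forbids $\lambda_j$ and $\sigma_j$ for some $j\geq1$.
\end{enumerate}
For finite $\Phi$, these conditions are decidable in time polynomial in the length of $\Phi$.
\end{theorem}

\begin{proof}
The implication $(1)\Rightarrow(2)$ is trivial. Extensions of a locally tabular logic are locally tabular, and so have the finite model property. This gives $(1)\Rightarrow(3)$. By Harrop's theorem, a finitely axiomatizable logic with the finite model property is decidable (see \cite{CZ}), which gives $(3)\Rightarrow(4)$. By Theorem~\ref{wild}, each of (2) and (4) implies (5). Theorem~\ref{sufficient} gives $(6)\Rightarrow(1)$.

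Assume (5). Some member of $\Phi$ is not a theorem of $\Sf$. By Lemma~\ref{test}(1), $L$ forbids a factor of some $\sigma_i$, and hence it forbids $\sigma_j$ for all $j\geq i$.

Likewise, some member of $\Phi$ is not a theorem of $\Hb$, so $L$ forbids a prefix of one of the six sequences in Lemma~\ref{test}(2). The last four are tails of $011(01)^\omega$, and in these cases $L$ forbids $\lambda_j$ for all large $j$. In the first two cases $L$ forbids a word $01^m$. Since $\vdash_{\N}\chi_{01^m}(\bot)$, the logic $L$ is then trivial and forbids every word. This proves (6).

Finally, by Lemma~\ref{test}, condition (5) is checked by evaluating each axiom under linearly many classical assignments.
\end{proof}

\begin{corollary}
There are exactly two maximal logics among the control logics that are not locally tabular, namely $\Sf$ and $\Hb$.
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, it suffices to see that the two are incomparable. The sequence $11(01)^\omega$ does not satisfy the axiom of $\Sf$, and the word $1011$ does not satisfy $\con^3p\to\con p$. Now apply Lemma~\ref{test}.
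\end{proof}

\noindent\textbf{Remark.} Outside control logics, condition (6) is sufficient for local tabularity but not necessary. The logic of the three-world frame of the example is locally tabular, and forbids no $\lambda_j$.

\medskip
Let us return to Sextus. For $m,e\geq1$, consider the axiom of circularity
\[
\text{(cy$^{m,e}$)}\qquad \con^{m+e}\alpha\leftrightarrow\con^m\alpha .
\]
Since no trace contains $00$, the axiom (cy$^{n+2,1}$) is equivalent to (cc$^n$). So the dogmatic stop is the circle of length one.

\begin{theorem}[Parity Theorem]
Let $m,e\geq1$. The logic $\N\oplus\text{(cy$^{m,e}$)}$ is locally tabular if and only if $e$ is odd or $m=1$. In all other cases it is contained in an undecidable finitely axiomatizable normal LFI.
\end{theorem}

\begin{proof}
Take the sequence that alternates up to position $m$, has the digit $0$ there, and has only ones afterwards. It contains neither $00$ nor $110$, and does not satisfy the axiom. So the axiom is never a theorem of $\Sf$.

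If $e$ is odd, the axiom is not satisfied by $(01)^\omega$. If $m=1$ and $e$ is even, it is not satisfied by $011(01)^\omega$. If $m\geq2$ and $e$ is even, it is satisfied by all six sequences of Lemma~\ref{test}(2), because each of them has $s_{t+2}=s_t$ for all $t\geq2$. The result follows from Theorem~\ref{main}.
\end{proof}

\begin{corollary}
Every $\N_n$ is locally tabular. Every normal LFI that proves some (cc$^n$) has the finite model property, and is decidable if it is finitely axiomatizable.
\end{corollary}

\noindent\textbf{Example.} Circles of every length do occur. Seat $e\geq2$ witnesses around a table, each listening only to his or her left neighbor. By (\ref{rule}), two neighbors never both reject $\con\alpha$. Hence those who reject $\con^2\alpha$ are exactly those whose left neighbor rejects $\con\alpha$, and at each further level the doubt moves one more seat. This frame validates (cy$^{m,e}$) for all $m\geq1$. If just one witness rejects $p$, the doubt needs all $e$ levels to return to the same seat, so the frame validates no circular axiom of smaller period.

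\medskip
Thus, among normal LFIs, an axiom that speaks only of iterated consistency can make the whole logic locally tabular, and it fails to do so exactly when it is a theorem of $\Sf$ or of $\Hb$. Stopping the regress at any level succeeds, and so does closing it into a circle of odd length. For circles of even length with $m\geq2$, we have shown that some finitely axiomatizable extension is undecidable. We have not determined whether these logics are themselves decidable.

\end{document}
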